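# A Short Proof of the Asymptotic Independence of U-Statistics in High-Dimensional Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Xu, Wu and Pan introduced a family of U-statistics for testing whether a large covariance matrix is diagonal. Their main result is that, under the null hypothesis, the statistics of different orders are asymptotically normal, independent of one another, and independent of the largest sample correlation. We give a short proof of the whole statement. Replacing the rows of the data matrix one at a time turns the U-statistics into sums of independent variables, which gives joint normality under the original conditions. Resampling the columns one at a time gives independence from the maximum through Hölder's inequality. The second argument uses no information about the law of the maximum, and it removes the sub-Gaussian tails, the identical distributions and the restriction $\log p=o(n^{1/7})$ from the original theorem.

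## 1. Introduction

**Motivation.** Sums of squared covariances detect dense alternatives, while maxima detect sparse ones. He, Xu, Wu and Pan [9] bridged the two with U-statistics $\mathcal U(a)$, $a=1,2,\ldots$, and a maximum-type statistic $\mathcal U(\infty)$. Their adaptive test combines the resulting $p$-values as if they were independent. This is justified by a result in two parts: joint normality of the finite orders [9, Theorem 2.1] and their independence from the maximum [9, Theorem 2.3]. Both parts have long proofs, and the purpose of this paper is to replace them.

**A Proof by Rows and Columns.** The leading term of $\mathcal U(a)$ is a multilinear polynomial in the products $x_{i,j}x_{i,k}$, where $i$ labels an observation and $j<k$ label coordinates. Products from one observation are dependent, but they are nearly uncorrelated. Lindeberg's replacement method responds only to their first two moments, so it lets us exchange them for fully independent Gaussian variables. The statistic then becomes a sum of independent terms, one for each pair $(j,k)$.

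For the maximum, observe that two columns suffice to certify that a threshold is exceeded. Hence resampling a single column can destroy an exceedance for at most two choices of the column. Meanwhile, each column moves a normalized U-statistic by only $O(p^{-1/2})$. These two facts give a covariance of order $p^{-1/4}$.

**Related Literature.** The proof of normality in [9] uses the martingale central limit theorem. Most of the effort goes into the variance of the conditional variance and the fourth moments of the increments, both handled by classifying configurations of eight coordinate indices. Zhang, Wang and Shao [19] treat general kernels and even orders, also by a martingale argument. They assume cumulant summability conditions that must be checked in each model, and they do not treat the maximum.

Independence from the maximum is proved in [9] by Bonferroni inequalities of growing order, Gaussian approximation of joint exceedances, and exponential tail bounds. Related results appear in Li and Xue [12], Heiny and Kleemann [10], and Zhao, Wang and Feng [20]. The closest simplification we know is due to Shi [18], who isolates the scheme shared by such proofs. It calls for bounds on the binomial moments of the number of exceedances and, for each finite set of exceedances, an independent proxy for the sum with a controlled aggregate error. Our argument needs neither.

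The tools used here are known. The replacement method is due to Lindeberg [13]. It was developed for multilinear polynomials by Rotar' [17] and by Mossel, O'Donnell and Oleszkiewicz [15], and for high-dimensional data by Huang, Austern and Orbanz [11]. The principle that low-influence polynomials cannot distinguish pairwise independence from full independence appears in Mossel [14]. Splitting a mixed moment at its largest gap is a standard device; see Doukhan and Louhichi [8].

Our covariance bound combines the martingale proof of the Efron–Stein inequality [1, Chapter 3] with the usual bound on the total influence of a formula in disjunctive normal form [16, Section 4.1]. Chatterjee [4] gives a related covariance formula, and Bourguin and Peccati [2] use difference operators in a similar spirit to separate normal and Poisson limits on the Poisson space. The location invariance and the choice of leading term are taken from [9] and reproved below.

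**Our Contributions.** First, we prove joint normality under the conditions of [9], for both of its dependence assumptions and with no relation between $n$ and $p$. No conditional variance has to be shown to concentrate, and all uses of mixing reduce to one inequality. Second, we prove independence from any maximum of pairwise statistics, assuming only independent coordinates and the moment condition. Apart from textbook probability, the only result we quote is Davydov's covariance inequality.

Section 2 states the results, and Section 3 discusses their scope. The proofs are in the Supplementary Material, which follows the references.

## 2. One-Sample Covariance Testing

Let $\mathbf x_i=(x_{i,1},\ldots,x_{i,p})^{\intercal}$, $1\le i\le n$, be independent copies of a vector $\mathbf x=(x_1,\ldots,x_p)^{\intercal}$ with means $\mu_j$ and covariances $\sigma_{j,k}$. The law of $\mathbf x$ may change with $(n,p)$. The null hypothesis is
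$$H_0:\ \sigma_{j,k}=0\quad\text{for all } j\ne k.$$

Limits are taken as $n,p\to\infty$ in any manner. We write $u\simeq v$ if $u/v\to1$, and $u=\Theta(v)$ if $u/v$ is eventually bounded away from $0$ and $\infty$. Also, $\|\xi\|_q=(\mathrm E|\xi|^q)^{1/q}$, $P^n_k=n!/(n-k)!$, and
$$\Pi_{j_1,\ldots,j_q}=\mathrm E\prod_{t=1}^q(x_{j_t}-\mu_{j_t}).$$

### 2.1. U-Statistics of Finite Orders

For a positive integer $a$, the statistic of [9] is
$$\mathcal U(a)=\frac1{P^n_{2a}}\sum_{j\ne k}\ \sum_{\substack{i_1,\ldots,i_{2a}\\ \text{distinct}}}\ \prod_{t=1}^a\big(x_{i_{2t-1},j}\,x_{i_{2t-1},k}-x_{i_{2t-1},j}\,x_{i_{2t},k}\big).\tag{2.1}$$
Its expectation is $\sum_{j\ne k}\sigma_{j,k}^a$.

**Proposition 2.1** ([9]). *Adding the same vector to every observation leaves $\mathcal U(a)$ unchanged.*

We use the conditions of [9], with the same numbering. The constants in them do not depend on $(n,p)$.

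**Condition 2.1** (Moments). $\limsup\max_j\mathrm E(x_j-\mu_j)^8<\infty$ and $\liminf\min_j\sigma_{j,j}>0$.

**Condition 2.2** (Mixing). There are $M_0>0$ and $\delta\in(0,1)$ such that, for all $s,t\ge1$,
$$|P(A\cap B)-P(A)P(B)|\le M_0\delta^s$$
whenever $A\in\sigma(x_j:j\le t)$ and $B\in\sigma(x_j:j\ge t+s)$.

**Condition 2.2\*** (Alternative to mixing). All third central moments $\Pi_{j_1,j_2,j_3}$ vanish. For a constant $\kappa_1$,
$$\Pi_{j_1,j_2,j_3,j_4}=\kappa_1(\sigma_{j_1,j_2}\sigma_{j_3,j_4}+\sigma_{j_1,j_3}\sigma_{j_2,j_4}+\sigma_{j_1,j_4}\sigma_{j_2,j_3}).$$
For $q=6,8$, the moment $\Pi_{j_1,\ldots,j_q}$ vanishes if some index has odd multiplicity.

The first result is Theorem 2.1 of [9].

**Theorem 2.1.** *Assume $H_0$, Condition 2.1, and either Condition 2.2 or Condition 2.2\*. Let $\sigma^2(a)=\operatorname{var}\,\mathcal U(a)$. For fixed distinct positive integers $a_1,\ldots,a_m$,*
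$$\mathbf V:=\Big(\frac{\mathcal U(a_1)}{\sigma(a_1)},\ldots,\frac{\mathcal U(a_m)}{\sigma(a_m)}\Big)^{\intercal}\xrightarrow{D}\mathcal N(0,I_m).$$
*Moreover, for each fixed $a$,*
$$\sigma^2(a)\simeq\frac{a!}{P^n_a}\sum_{j_1\ne j_2,\ j_3\ne j_4}(\Pi_{j_1,j_2,j_3,j_4})^a=\Theta(p^2n^{-a}).\tag{2.2}$$

**Remark 2.1.** Our proof contains one truncation. Davydov's inequality needs more than eight moments to handle a product of eight factors, and Condition 2.1 supplies exactly eight. Section A.4 shows that the estimate we use can fail without truncation.

### 2.2. The Maximum-Type Statistic

Let $X_j=(x_{1,j},\ldots,x_{n,j})$ be the $j$th column of the data. We consider any statistic of the form
$$M=\max_{j<k}g_{j,k}(X_j,X_k),\tag{2.3}$$
where the $g_{j,k}$ are measurable functions that may depend on $(n,p)$.

**Theorem 2.2.** *Assume Condition 2.1 and that $x_1,\ldots,x_p$ are independent. Let $\mathbf V=(V_1,\ldots,V_m)^{\intercal}$ be as in Theorem 2.1. Then*
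$$\sup_{y,z_1,\ldots,z_m}\Big|P(M\ge y,\ V_1\le z_1,\ldots,V_m\le z_m)-P(M\ge y)\prod_{r=1}^mP(V_r\le z_r)\Big|\to0.$$

To recover Theorem 2.3 of [9], let $\hat\rho_{j,k}$ be the sample correlation of $X_j$ and $X_k$, with any fixed convention when a sample variance is zero. Taking
$$g_{j,k}=n\hat\rho_{j,k}^{\,2}-4\log p+\log\log p$$
gives $M=n\,\mathcal U(\infty)^2-4\log p+\log\log p$. That theorem assumes in addition that the standardized coordinates are identically distributed and sub-Gaussian, and that $\log p=o(n^{1/7})$.

**Remark 2.2.** The studentized maximum in [9, Remark 2.4] also has the form (2.3), as do maxima of rank correlations. They need no separate argument.

## 3. Discussion

Theorem 2.2 separates independence from the limit law of the maximum. Tail and growth assumptions are still needed to calibrate $\mathcal U(\infty)$ by its extreme value limit, as in Cai and Jiang [3], but they play no part in the independence.

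We have treated the null theory of the one-sample covariance problem. The variance estimator, the power analysis and the other testing problems in [9] are not reproved. In mean testing, for example, correlations between different summands can contribute to the limiting variance, so those summands cannot be replaced by independent ones.

## References

[1] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[2] Bourguin, S. and Peccati, G. (2014). Portmanteau inequalities on the Poisson space: mixed regimes and multidimensional clustering. *Electron. J. Probab.* **19**. arXiv:1209.3098.

[3] Cai, T. T. and Jiang, T. (2011). Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. *Ann. Statist.* **39**, 1496–1525.

[4] Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* **36**, 1584–1610.

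[5] Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **13**, 691–696.

[6] Doukhan, P. (1994). *Mixing: Properties and Examples*. Springer.

[7] Durrett, R. (2019). *Probability: Theory and Examples*, 5th ed. Cambridge University Press.

[8] Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.* **84**, 313–342.

[9] He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* **49**, 154–181. arXiv:1809.00411.

[10] Heiny, J. and Kleemann, C. (2023). Asymptotic independence of point process and Frobenius norm of a large sample covariance matrix. arXiv:2302.13914.

[11] Huang, K. H., Austern, M. and Orbanz, P. (2024). Gaussian universality for approximately polynomial functions of high-dimensional data. arXiv:2403.10711.

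[12] Li, D. and Xue, L. (2015). Joint limiting laws for high-dimensional independence tests. arXiv:1512.08819.

[13] Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* **15**, 211–225.

[14] Mossel, E. (2010). Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.* **19**, 1713–1756.

[15] Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* **171**, 295–341.

[16] O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

[17] Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* **9**, 511–530.

[18] Shi, H. (2026). A note on the finite-exceedance dependence principle for sum–maximum asymptotic independence. arXiv:2611.03351.

[19] Zhang, Y., Wang, R. and Shao, X. (2023). Adaptive testing for high-dimensional data. arXiv:2303.08197.

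[20] Zhao, P., Wang, H. and Feng, L. (2026). Rank-based tests for mutual independence of high-dimensional random vectors via $L_q$ norm. arXiv:2605.25380.

---

# Supplementary Material

Section A proves the theorems from four lemmas, and Section B proves the lemmas. Throughout, $n$ and $p$ are sufficiently large. Constants $C$ may depend on the orders, on the constants in the conditions, and on a fixed vector $\mathbf t$ introduced below, but not on $(n,p)$.

## A. Proofs and Supplementary Results

### A.1. Proof of Proposition 2.1

The range of summation in (2.1) is invariant under exchanging $i_{2t-1}$ and $i_{2t}$. Averaging over these exchanges turns the $t$th factor into
$$\tfrac12(x_{i_{2t-1},j}-x_{i_{2t},j})(x_{i_{2t-1},k}-x_{i_{2t},k}),$$
which involves only differences of observations. ∎

From now on we take $\mathrm E\mathbf x=\mathbf 0$.

### A.2. Proof of Theorem 2.1

*Notation.* The letters $l,l'$ range over pairs $(j,k)$ with $1\le j<k\le p$. For $l=(j,k)$ put
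$$Y_{i,l}=x_{i,j}x_{i,k},\qquad Y_l=(Y_{1,l},\ldots,Y_{n,l}),\qquad \gamma_{l,l'}=\mathrm E(Y_{1,l}Y_{1,l'}),\qquad s_a^2=\sum_l\gamma_{l,l}^{\,a}.$$
The entries of $Y_l$ are independent. They are centered by $H_0$, and $\|Y_{i,l}\|_4\le C$ by Condition 2.1.

For $v\in\mathbb R^n$, let $e_a(v)=\sum_{i_1<\cdots<i_a}v_{i_1}\cdots v_{i_a}$, with $e_0=1$. Define
$$W_a=s_a^{-1}\binom na^{-1/2}\sum_le_a(Y_l),\qquad \mathbf W=(W_{a_1},\ldots,W_{a_m})^{\intercal}.$$

The first lemma concerns a single observation. It is the only place where Condition 2.2 or 2.2\* is used directly.

**Lemma A.1.** *Under the conditions of Theorem 2.1:*

*(i) $s_a^2=\Theta(p^2)$ for each fixed $a\ge1$.*

*(ii) $\sum_{l\ne l'}|\gamma_{l,l'}|\le Cp$.*

*(iii) There are variables $\tilde x_j$, each a function of $x_j$, such that*
$$\max_{j<k}\|x_jx_k-\tilde x_j\tilde x_k\|_2\le Cp^{-2},\qquad\sum_{j_1,\ldots,j_8}|\mathrm E(\tilde x_{j_1}\cdots\tilde x_{j_8})|\le Cp^4.$$

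The second lemma identifies the leading term, and the third bounds the polynomials in it.

**Lemma A.2.** *Under the conditions of Theorem 2.1, (2.2) holds and $\|\mathcal U(a)/\sigma(a)-W_a\|_2\to0$.*

**Lemma A.3.** *If $v_1,\ldots,v_n$ are independent and centered with $\|v_i\|_4\le K$, then $\|e_a(v)\|_4\le C_aK^an^{a/2}$ for every $a\ge0$, where $C_a$ depends only on $a$.*

These lemmas are proved in Section B.1.

*Proof of the theorem.* By Lemma A.2 and Lévy's continuity theorem, it suffices to show that
$$\mathrm E\exp(\mathrm i\,\mathbf t^{\intercal}\mathbf W)\to\exp(-|\mathbf t|^2/2)\tag{A.1}$$
for each fixed $\mathbf t\in\mathbb R^m$. Write
$$\mathbf t^{\intercal}\mathbf W=\sum_lf(Y_l),\qquad f(v)=\sum_{r=1}^mt_r\,s_{a_r}^{-1}\binom n{a_r}^{-1/2}e_{a_r}(v).$$
The polynomial $f$ is affine in each $v_i$, and $\partial_ie_a$ is $e_{a-1}$ in the other $n-1$ variables. So whenever $v$ has independent centered entries with bounded fourth moments, Lemmas A.1(i) and A.3 give
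$$\|f(v)\|_4\le\frac Cp,\qquad\|\partial_if(v)\|_4\le\frac C{p\sqrt n}.\tag{A.2}$$

Let $Z_{i,l}\sim\mathcal N(0,\gamma_{l,l})$ be independent over both $i$ and $l$, and independent of the data. For $0\le i\le n$ set
$$T_i=\sum_lf(Z_{1,l},\ldots,Z_{i,l},Y_{i+1,l},\ldots,Y_{n,l}),$$
so that $T_0=\mathbf t^{\intercal}\mathbf W$.

*Step I: $T_n$ is asymptotically normal.* The summands of $T_n$ are independent and centered. Distinct multilinear monomials in the $Z_{i,l}$ are orthogonal, and the $a_r$ are distinct, so
$$\operatorname{var}(T_n)=\sum_l\sum_rt_r^2\,\gamma_{l,l}^{\,a_r}/s_{a_r}^2=|\mathbf t|^2.$$
By (A.2), the fourth moments of the summands add up to at most $Cp^{-2}$. Lyapunov's theorem gives $T_n\xrightarrow{D}\mathcal N(0,|\mathbf t|^2)$.

*Step II: replacing one row.* Fix $i\ge1$. Since $f$ is affine in its $i$th argument,
$$T_{i-1}=R+D,\qquad T_i=R+D^*,\qquad D=\sum_lB_lY_{i,l},\qquad D^*=\sum_lB_lZ_{i,l},$$
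where $R$ and the $B_l$ depend only on rows other than the $i$th. Each $B_l$ is a value of $\partial_if$, so $\|B_l\|_4\le C/(p\sqrt n)$ by (A.2).

We use the Taylor bound [7, Section 3.3]
$$|e^{\mathrm iu}-1-\mathrm iu+u^2/2|\le\psi(u):=\min(u^2,|u|^3).$$
Given the other rows, $D$ and $D^*$ are centered, and their second moments differ by $\sum_{l\ne l'}\gamma_{l,l'}B_lB_{l'}$. Hence
$$|\mathrm Ee^{\mathrm iT_{i-1}}-\mathrm Ee^{\mathrm iT_i}|\le\frac12\sum_{l\ne l'}|\gamma_{l,l'}|\,\mathrm E|B_lB_{l'}|+\mathrm E\psi(D^*)+\mathrm E\psi(D).\tag{A.3}$$

The first term is at most $C/(np)$ by Lemma A.1(ii).

For the second term, $D^*$ is conditionally Gaussian, so
$$\mathrm E(D^*)^4=3\,\mathrm E\Big(\sum_l\gamma_{l,l}B_l^2\Big)^2\le C\Big(\sum_l\|B_l\|_4^2\Big)^2\le Cn^{-2}.$$
Thus $\mathrm E\psi(D^*)\le\|D^*\|_4^3\le Cn^{-3/2}$.

For the third term, apply Lemma A.1(iii) to row $i$ and put $\tilde D=\sum_{j<k}B_{(j,k)}\tilde x_{i,j}\tilde x_{i,k}$. The coefficients are independent of row $i$. Expanding the fourth power and applying Hölder's inequality to the coefficients gives
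$$\mathrm E\tilde D^4\le Cp^4\max_l\|B_l\|_4^4\le Cn^{-2}.$$
The triangle inequality and the same independence give
$$\|D-\tilde D\|_2\le Cp^{-2}\sum_l\|B_l\|_2\le\frac{C}{p\sqrt n}.$$
Since $\psi(u+v)\le\psi(2u)+\psi(2v)\le8|u|^3+4v^2$, we obtain
$$\mathrm E\psi(D)\le 8\|\tilde D\|_4^3+4\|D-\tilde D\|_2^2\le Cn^{-3/2}+\frac{C}{np^2}.$$

Summing (A.3) over $i$ now yields
$$|\mathrm Ee^{\mathrm iT_0}-\mathrm Ee^{\mathrm iT_n}|\le C(p^{-1}+n^{-1/2}).$$
Together with Step I, this proves (A.1). ∎

### A.3. Proof of Theorem 2.2

*Notation.* For a function $F$ of independent random elements $X_1,\ldots,X_p$, let $F^{(j)}$ be its value after $X_j$ is replaced by an independent copy.

**Lemma A.4.** *Let $A=\bigcup_{j<k}A_{j,k}$, where the event $A_{j,k}$ is determined by $(X_j,X_k)$. For every bounded measurable complex-valued function $F$ of $X_1,\ldots,X_p$,*
$$|\mathrm E(F\mathbf 1_A)-\mathrm E(F)P(A)|\le\{4P(A)\}^{3/4}\Big(\sum_{j=1}^p\mathrm E|F-F^{(j)}|^4\Big)^{1/4}.$$

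The lemma is proved in Section B.2.

*Proof of the theorem.* Independent coordinates satisfy $H_0$ and Condition 2.2, so Section A.2 applies. The columns $X_j$ are independent, and $A=\{M\ge y\}$ has the form required by Lemma A.4. Take $F=\exp(\mathrm i\,\mathbf t^{\intercal}\mathbf W)$.

The part of $\mathbf t^{\intercal}\mathbf W$ that involves column $j$ is
$$S_j=\sum_{k\ne j}\xi_k,\qquad\xi_k=f(x_{1,j}x_{1,k},\ldots,x_{n,j}x_{n,k}).$$
Given $X_j$, the $\xi_k$ are independent. They are also conditionally centered, because $f$ is multilinear with no constant term. By (A.2) and the Cauchy–Schwarz inequality,
$$\mathrm ES_j^4=\sum_k\mathrm E\xi_k^4+3\sum_{k\ne k'}\mathrm E(\xi_k^2\xi_{k'}^2)\le Cp^{-2}.$$
Since $|F-F^{(j)}|\le|S_j|+|S_j^{(j)}|$, we have $\mathrm E|F-F^{(j)}|^4\le Cp^{-2}$. Lemma A.4 therefore gives, uniformly in $y$,
$$|\mathrm E(F\mathbf 1_A)-\mathrm E(F)P(A)|\le Cp^{-1/4}.\tag{A.4}$$

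Now let $y,z_1,\ldots,z_m$ depend arbitrarily on $(n,p)$. It suffices to show that the difference in the theorem tends to zero along every subsequence on which $P(A)$ converges. If $P(A)\to0$, both of its terms tend to zero.

Otherwise, divide (A.4) by $P(A)$ and use (A.1). This gives $\mathrm E(F\mid A)\to\exp(-|\mathbf t|^2/2)$ for every $\mathbf t$, so $\mathbf W\xrightarrow{D}\mathcal N(0,I_m)$ under $P(\cdot\mid A)$. By Lemma A.2, $\mathbf V-\mathbf W\to0$ in probability, and this remains true under $P(\cdot\mid A)$ because $P(A)$ is bounded below.

Thus $\mathbf V$ has the limit $\mathcal N(0,I_m)$ both with and without conditioning on $A$. The limiting distribution function is continuous, so the distribution functions converge uniformly by Pólya's theorem. The difference in the theorem therefore tends to zero. ∎

### A.4. The Example in Remark 2.1

This example is not used in the proofs. Let $p=2^d$, and identify the coordinates with the elements of $\mathbb F_2^d$. Put $\eta_j=\varepsilon(-1)^{\langle u,j\rangle}$, where the sign $\varepsilon$ and the vector $u\in\mathbb F_2^d$ are independent and uniform. With probability $\theta=2^{-p}$ let $\mathbf x=\theta^{-1/8}\boldsymbol\eta$. Otherwise let $\mathbf x$ consist of independent uniform signs.

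The coordinates are centered and uncorrelated, with $\mathrm Ex_j^2\ge1$ and $\mathrm Ex_j^8\le2$. The law of $\mathbf x$ is within total variation distance $\theta$ of a product law, so Condition 2.2 holds with $M_0=3$ and $\delta=1/2$. However, with probability $\theta/p$ the first case occurs and $u=0$. Hence
$$\mathrm E\Big(\sum_{j<k}x_jx_k\Big)^4\ge\frac1p\binom p2^4=\Theta(p^7).$$

So Lemma A.1(iii) fails here with $\tilde x_j=x_j$. For $a=1$, the fourth moments of the martingale increments used in [9] then add up to order at least $p^3/n$. The bound $O(1/n)$ in [9, Lemma A.6] thus does not follow from Conditions 2.1 and 2.2 alone when the law varies with $p$. The theorem itself is unaffected, as Section A.2 shows.

## B. Assisted Lemmas

We use Davydov's inequality [5] in the following form [6, Section 1.2.2]. Suppose that $|P(A\cap B)-P(A)P(B)|\le\alpha$ for all $A\in\sigma(\xi)$ and $B\in\sigma(\eta)$. If $1<u,v<\infty$ and $1/u+1/v<1$, then
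$$|\operatorname{cov}(\xi,\eta)|\le8\,\alpha^{1-1/u-1/v}\,\|\xi\|_u\|\eta\|_v.\tag{B.1}$$

### B.1. Lemmas for the proof of Theorem 2.1

#### B.1.1. Proof of Lemma A.1

The upper bound in (i) follows from $\gamma_{l,l}\le C$.

**Proof under Condition 2.2.** Let $w_j$ be a function of $x_j$ for each $j$, and let $2\le q\le8$. Given $j_1\le\cdots\le j_q$, let $b$ be the first position at which the gap $g=j_{b+1}-j_b$ is largest. We claim that
$$\sum_{j_1\le\cdots\le j_q}\big|\operatorname{cov}(w_{j_1}\cdots w_{j_b},\ w_{j_{b+1}}\cdots w_{j_q})\big|\le Cp\max_j\|w_j\|_{q+1}^q.\tag{B.2}$$

To see this, apply (B.1) with $u=(q+1)/b$ and $v=(q+1)/(q-b)$, and then Hölder's inequality. Each summand is at most $C\delta^{g/(q+1)}\max_j\|w_j\|_{q+1}^q$. When $g=0$, Hölder's inequality alone gives this bound. At most $p(g+1)^{q-1}$ tuples have largest gap $g$, and $\sum_{g\ge0}(g+1)^{q-1}\delta^{g/(q+1)}<\infty$. This proves (B.2).

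(i) Take $q=2$ and $w_j=x_j^2$. Then (B.2) gives
$$\sum_l\gamma_{l,l}=\sum_{j<k}\sigma_{j,j}\sigma_{k,k}+O(p).$$
The average of the $\gamma_{l,l}$ is therefore bounded away from zero. By Jensen's inequality, so is the average of their $a$th powers.

(ii) Take $q=4$ and $w_j=x_j$. If $l\ne l'$, their four indices take at least three distinct values. Sort them and cut at position $b$. One side is then a single index or a pair of unequal indices, and the product on that side has mean zero. So $\gamma_{l,l'}$ equals the covariance in (B.2). Each sorted tuple arises from at most $4!$ choices of $(l,l')$, and (ii) follows.

(iii) Let $\tilde x_j=x_j\mathbf 1\{|x_j|\le p^2\}$. Then $\mathrm E|x_j-\tilde x_j|^4\le p^{-8}\,\mathrm Ex_j^8$, so $\|x_j-\tilde x_j\|_4\le Cp^{-2}$. The first bound follows from
$$\|x_jx_k-\tilde x_j\tilde x_k\|_2\le\|x_j-\tilde x_j\|_4\|x_k\|_4+\|\tilde x_j\|_4\|x_k-\tilde x_k\|_4.$$

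For the second bound, put
$$H_q=\sum_{j_1\le\cdots\le j_q}|\mathrm E(\tilde x_{j_1}\cdots\tilde x_{j_q})|.$$
Since $\mathrm Ex_j=0$, we have $H_1\le\sum_j\|x_j-\tilde x_j\|_4\le C$. For $2\le q\le8$, (B.2) gives
$$H_q\le\sum_{b=1}^{q-1}H_bH_{q-b}+Cp\max_j\|\tilde x_j\|_{q+1}^q.$$
The last term is at most $Cp$ for $q\le7$. For $q=8$ it is at most $Cp^3$, because $\mathrm E|\tilde x_j|^9\le p^2\,\mathrm Ex_j^8$. In both cases it is at most $Cp^{q/2}$, so induction gives $H_q\le Cp^{q/2}$ for $q\le 8$. The sum in (iii) is at most $8!\,H_8\le Cp^4$.

**Proof under Condition 2.2\*.** Under $H_0$, the fourth-moment formula gives $\gamma_{l,l'}=0$ for $l\ne l'$, and $\gamma_{l,l}=\kappa_1\sigma_{j,j}\sigma_{k,k}$ for $l=(j,k)$. Also $3\kappa_1\sigma_{j,j}^2=\mathrm Ex_j^4\ge\sigma_{j,j}^2$, so $\kappa_1\ge1/3$. This proves (i) and (ii).

For (iii), take $\tilde x_j=x_j$. A nonzero eighth moment involves at most four distinct indices. There are $O(p^4)$ such tuples, and each moment is bounded by Hölder's inequality. ∎

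#### B.1.2. Proof of Lemma A.2

Expanding the product in (2.1) gives
$$\mathcal U(a)=\sum_{c=0}^a(-1)^c\binom ac\,\mathcal U_c.$$
Here $\mathcal U_c$ is the average, over all ordered choices of $a+c$ distinct observations, of the kernel
$$h_c(\mathbf x_1,\ldots,\mathbf x_{a+c})=\sum_{j\ne k}\ \prod_{t=1}^{a-c}x_{t,j}x_{t,k}\prod_{t=a-c+1}^ax_{t,j}\prod_{t=a+1}^{a+c}x_{t,k}.$$

Under $H_0$, this kernel has mean zero in each argument when the others are fixed. Grouping terms by the set of observations used therefore writes $\mathcal U_c$ as an average of $\binom n{a+c}$ orthogonal variables. Each is a symmetrization of $h_c$, so its $L^2$ norm is at most $\|h_c\|_2$. Hence
$$\mathrm E\,\mathcal U_c^2\le\binom n{a+c}^{-1}\mathrm Eh_c^2=\binom n{a+c}^{-1}\sum_{j\ne k,\ j'\ne k'}(\Pi_{j,k,j',k'})^{a-c}(\sigma_{j,j'}\sigma_{k,k'})^c.\tag{B.3}$$

For $c\ge1$, only $(j',k')=(j,k)$ contributes. It follows that
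$$\|\mathcal U(a)-\mathcal U_0\|_2\le Cpn^{-(a+1)/2}.$$

For $c=0$ the kernel is symmetric, so (B.3) is an equality, and its right side is the expression in (2.2). By Lemma A.1(i)–(ii) and $|\gamma_{l,l'}|\le C$,
$$\mathrm E\,\mathcal U_0^2=4\binom na^{-1}\sum_{l,l'}\gamma_{l,l'}^{\,a}=4\binom na^{-1}\{s_a^2+O(p)\}\simeq\lambda_a^2,$$
where $\lambda_a=2s_a\binom na^{-1/2}=\Theta(pn^{-a/2})$.

Finally, $\mathcal U_0=\lambda_aW_a$ and $\|\mathcal U(a)-\mathcal U_0\|_2=o(\lambda_a)$. Since $\mathrm E\,\mathcal U(a)=0$, we get $\sigma(a)\simeq\|\mathcal U_0\|_2\simeq\lambda_a$, and both assertions follow. ∎

#### B.1.3. Proof of Lemma A.3

Write $v_I=\prod_{i\in I}v_i$. Then $\mathrm E\,e_a(v)^4$ is the sum of $\mathrm E(v_{I_1}v_{I_2}v_{I_3}v_{I_4})$ over quadruples of $a$-element subsets of $\{1,\ldots,n\}$.

A term vanishes if some index lies in exactly one of the four sets. Otherwise their union has at most $2a$ elements, which leaves $O(n^{2a})$ quadruples. By Hölder's inequality and independence, each remaining term is at most $\prod_{r=1}^4\|v_{I_r}\|_4\le K^{4a}$ in absolute value. ∎

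### B.2. Lemma for the proof of Theorem 2.2

#### B.2.1. Proof of Lemma A.4

Let $G=\mathbf 1_A$, and let $\mathrm E_j$ denote conditional expectation given $X_1,\ldots,X_j$. By independence,
$$(\mathrm E_j-\mathrm E_{j-1})F=\mathrm E_j(F-F^{(j)}),$$
and likewise for $G$. Martingale differences at different times are orthogonal, so
$$\mathrm E(FG)-\mathrm E(F)\,\mathrm E(G)=\sum_{j=1}^p\mathrm E\big\{\mathrm E_j(F-F^{(j)})\;\mathrm E_j(G-G^{(j)})\big\}.$$
By Hölder's inequality and the conditional Jensen inequality, the modulus of the right side is at most
$$\Big(\sum_j\mathrm E|F-F^{(j)}|^4\Big)^{1/4}\Big(\sum_j\mathrm E|G-G^{(j)}|^{4/3}\Big)^{3/4}.$$

The pair $(G,G^{(j)})$ is exchangeable and takes values in $\{0,1\}^2$, so
$$\mathrm E|G-G^{(j)}|^{4/3}=2P(G=1,\ G^{(j)}=0).$$
If $G=1$, some $A_{k,k'}$ occurs, and then $G^{(j)}=1$ for every $j\notin\{k,k'\}$. Hence
$$\sum_j\mathbf 1\{G=1,\ G^{(j)}=0\}\le2G.$$
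Taking expectations gives $\sum_j\mathrm E|G-G^{(j)}|^{4/3}\le4P(A)$, which proves the lemma. ∎
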